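# Local Entropy and Exact Error Exponents in Learning with a Known Marginal

Claude

*Autonomous unpublished manuscript*

Key words: *local entropy*, *learning theory*, *accuracy confidence function*, *error exponent*, *Chernoff divergence*.

## 1. NOTATION

We write $a_+=\max(a,0)$ and $P\psi=\int\psi\,dP$, and $\chi_U$ is the indicator of $U$. The Kullback–Leibler divergence is $K(Q,P)=Q\ln(dQ/dP)$; it is infinite unless $Q\ll P$. A set is *$r$-separated* if its distinct points are at distance at least $r$. The letters $C$ and $C_0$ denote positive constants that depend only on the number $b$ in (2), unless stated otherwise. The value of $C$ may change from line to line.

## 2. SETTING OF THE PROBLEM

Let $X=\mathbb R^d$, $Y=[-1,1]$, and $Z=X\times Y$; the case $Y=[-M,M]$ reduces to this one by scaling. We observe independent points $z_i=(x_i,y_i)$, $i=1,\dots,m$, with an unknown law $\rho$, and wish to recover $f_\rho(x)=\int y\,d\rho(y|x)$.

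The marginal $\rho_X=\mu$ is known, and $\|\cdot\|$ is the norm of $L_2(\mu)$. We are also given a nonempty class $\Theta$ of Borel functions $X\to Y$, compact in $L_2(\mu)$. Let $\mathscr M$ consist of all $\rho$ with $\rho_X=\mu$ and $f_\rho\in\Theta$.

An *estimator* assigns a Borel function $f_{\boldsymbol z}\colon X\to Y$ to each sample $\boldsymbol z\in Z^m$. Nonmeasurable events are given their outer probability. We study the accuracy confidence function of [1] and its exponent:

$$\mathrm{AC}_m(\eta)=\inf_{f_{\boldsymbol z}}\sup_{\rho\in\mathscr M}\rho^m\{\|f_{\boldsymbol z}-f_\rho\|\ge\eta\},\qquad L_m(\eta)=-\frac1m\ln \mathrm{AC}_m(\eta).$$

Malykhin [2] bounded the error probability by a local packing number times $\exp(-c_2m\eta^2)$, with the same small constant $c_2$ for all classes. Our aim is to replace $c_2\eta^2$ by the true exponent of the given class.

For classes uniformly bounded by some $b<1$, we determine $\sqrt{L_m(\eta)}$ for all $m$ and $\eta$, up to additive errors in the value and the argument that are controlled by the local entropy (Theorem 2). For these classes we also describe, up to a remainder, all tail bounds that one estimator can satisfy for all $\eta$ at once (Theorem 1). For arbitrary compact classes we obtain weaker statements (Corollary 1). Example 3 shows that Theorem 2 does not extend to them.

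## 3. SOME DEFINITIONS

As in [2], the *local packing number* $\overline P(r)$ is the largest size of a subset of $\Theta$ whose pairwise distances all lie in $[r,20r]$. Let $\varphi$ be a finite nonincreasing majorant of $\overline P$. Throughout, $\varepsilon$ is any positive number such that

$$1+\ln\varphi(\varepsilon)\le m\varepsilon^2=:D. \tag{1}$$

The main theorems use the condition

$$|f(x)|\le b<1\qquad\text{for all } f\in\Theta,\ x\in X. \tag{2}$$

Let $\lambda$ be the product of $\mu$ and the uniform distribution on $\{-1,1\}$. For $f\colon X\to Y$, put $p_f(x,y)=1+yf(x)$ and $d\rho_f=p_f\,d\lambda$. Then $\rho_f\in\mathscr M$ for $f\in\Theta$.

We call a nondecreasing function $I\colon[0,\infty)\to[0,\infty)$ *admissible* if, for every probability measure $Q$ on $Z$, there is a Borel function $g_Q\colon X\to Y$ such that

$$I(\|g_Q-f\|)\le K(Q,\rho_f)\qquad\text{for all } f\in\Theta.$$

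The *exponent of the class* is

$$E(\eta)=\inf_S\ \inf_Q\ \sup_{f\in S}K(Q,\rho_f),$$

where $S$ runs over the subsets of $\Theta$ that lie in no open ball of radius $\eta$ in $L_2(\mu)$, and $\inf\varnothing=\infty$. Neither notion involves $m$. For $\eta>0$, they are related as follows:

$$I\text{ is admissible}\ \Rightarrow\ I(\eta)\le E(\eta);\qquad 0\le t<E(\eta)\ \Rightarrow\ t\chi_{[\eta,\infty)}\text{ is admissible}. \tag{3}$$

For the first implication, note that each such $S$ contains a point at distance at least $\eta$ from $g_Q$. For the second, the set $\{f\in\Theta:K(Q,\rho_f)\le t\}$ lies in an open ball of radius $\eta$. Its center, truncated to $Y$, serves as $g_Q$.

## 4. PRELIMINARY FACTS

Our starting point is the following result.

**Theorem [2].** *There are absolute constants $c_1,c_2>0$ and an estimator such that, for all $\rho\in\mathscr M$ and $\eta>0$,*

$$\rho^m\{\|f_{\boldsymbol z}-f_\rho\|>\eta\}\le c_1\varphi(\eta/16)\exp(-c_2m\eta^2). \tag{4}$$

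A lower bound of similar form holds for functions bounded by $1/4$ [1, Theorem 3.1], but the constant in its exponent is much larger.

The use of local entropy goes back to Le Cam and Birgé; see [3] and [4]. Mendelson [5] obtained bounds of this kind for convex sub-Gaussian classes. Prasadan and Neykov [6] found the order of the minimax risk for star-shaped classes, and Li and Neykov [7] extended this to heavy-tailed and contaminated data. Minimax quantiles in several models were found in [8]. All these results leave constant factors undetermined.

Exact exponents have been studied asymptotically. Korostelev [9] treated Gaussian regression over Hölder classes with pointwise and uniform losses. Puhalskii and Spokoiny [10] developed a general minimax theory of large deviations. For finite $S$, the quantity $\inf_Q\max_{f\in S}K(Q,\rho_f)$ is the multivariate Chernoff divergence, which is the optimal exponent for ruling out one of several hypotheses [11].

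The form of $E$ is therefore the one suggested by the asymptotic theory. What appears to be new is that it governs the error at each sample size, for every class satisfying (2), with a remainder controlled by the local entropy.

We shall need two lemmas and a construction. The first lemma is a chaining bound with a quadratic offset, in the spirit of [12].

**Lemma 1.** *Let $T\subset\Theta$ be $\varepsilon$-separated, let $h_0\in T$, and let $0<\beta\le1$. Then*

$$\sum_{h\in T}\exp(-\beta m\|h-h_0\|^2)\le 2e^{D/\beta}. \tag{5}$$

*Further, let $\xi_h=\sum_{i=1}^m\xi_{h,i}$, where the vectors $(\xi_{h,i})_{h\in T}$ are independent and centered. Suppose that $|\xi_{h,i}-\xi_{g,i}|\le B$ and $\mathbb E(\xi_{h,i}-\xi_{g,i})^2\le B^2\|h-g\|^2$. Then, with $C$ depending only on $B$,*

$$\mathbb E\max_{h\in T}\bigl(\xi_h-\xi_{h_0}-\beta m\|h-h_0\|^2\bigr)\le CD/\beta. \tag{6}$$

**Proof.** Let $r\ge\varepsilon$ and $k\ge1$. We claim that an $r$-separated subset of $\Theta$ lying in a closed ball of radius $2^kr$ has at most $e^{kD}$ points. For $k=1$, this follows from (1). For $k>1$, a maximal $2r$-separated part of the set has at most $e^{(k-1)D}$ points by induction. The balls of radius $2r$ about these points cover the set, which proves the claim.

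Put $T_0=\{h_0\}$ and $T_k=\{h\in T:\|h-h_0\|\le2^k\varepsilon\}$ for $k\ge1$. Then $\#T_k\le e^{kD}$, and $m\|h-h_0\|^2\ge4^{k-1}D$ on $T_k\setminus T_{k-1}$. Since $2k\le2^k\le\beta^{-1}+\beta4^{k-1}$, the sum in (5) is at most $1+\sum_{k\ge1}e^{D/\beta-kD}$. As $D\ge1$, this gives (5).

Let $W_k=\max_{h\in T_k}|\xi_h-\xi_{h_0}|$. For $0\le j<k$, choose a maximal $2^j\varepsilon$-separated set $N_j\subset T_k$, so that $N_0=T_k$, and put $N_k=\{h_0\}$. Link each point of $N_j$ to a point of $N_{j+1}$ at distance at most $2^{j+1}\varepsilon$. There are at most $e^{(k-j)D}$ links at level $j$.

By Bernstein's inequality and the union bound, the maximum of at most $e^H$ increments $|\xi_h-\xi_g|$, with $\|h-g\|\le r$ and $H\ge1$, has $L_3$-norm at most $C(r\sqrt{mH}+H)$. Therefore

$$(\mathbb EW_k^3)^{1/3}\le CD\sum_{j<k}\bigl(2^{j+1}\sqrt{k-j}+k-j\bigr)\le C2^kD.$$

Using $(w-a)_+\le\min(w,w^3/a^2)$, we bound the left-hand side of (6) by

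$$\sum_{k\ge1}\mathbb E(W_k-\beta4^{k-1}D)_+\le CD\sum_{k\ge1}\min(2^k,\beta^{-2}2^{-k})\le CD/\beta.\qquad\square$$

The second lemma makes Chernoff's bound uniform over a family without losing a factor in the exponent. Such inequalities were proved by Vitale [13] for Gaussian measures and by Augeri [14, Proposition 2.4] for the discrete cube. Our induction is modeled on the random playout argument of [15].

**Lemma 2.** *Let $(\psi_u)_{u\in U}$ be a finite family of Borel functions on $Z$ with $|\psi_u|\le B$. Put $\Lambda_u=\ln\rho e^{\psi_u}$ and $\tau=e^{2B}$. Let the $z_i$ have law $\rho$ and let the $\sigma_i$ be symmetric signs, all independent. Then, for every $a\in\mathbb R^U$,*

$$\ln\mathbb E\exp\max_u\Bigl(a_u+\sum_{i=1}^m\psi_u(z_i)-m\Lambda_u\Bigr)\le\mathbb E\max_u\Bigl(a_u+2\tau\sum_{i=1}^m\sigma_i\psi_u(z_i)\Bigr).$$

**Proof.** Let $V_k(a)$ be the right-hand side with $k$ in place of $m$. This function is convex and nondecreasing in each coordinate, and adding a constant to all coordinates adds that constant to $V_k$. Regard $\psi(z)$ and $\Lambda$ as vectors. It suffices to prove

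$$\ln\int\exp V_k(a+\psi(z)-\Lambda)\,d\rho(z)\le V_{k+1}(a), \tag{7}$$

because we can then integrate out $z_m,\dots,z_1$ in turn.

Put $F(z)=V_k(a+\psi(z)-\Lambda)$ and $dR=e^F d\rho/\rho e^F$. The oscillation of $F$ is at most $2B$, so $R\le\tau\rho$. The left-hand side of (7) equals $RF-K(R,\rho)$. The Gibbs variational inequality gives $R\psi_u\le\Lambda_u+K(R,\rho)$ for every $u$. By monotonicity and then convexity,

$$\begin{aligned}
RF-K(R,\rho)&\le\int V_k(a+\psi(z)-R\psi)\,dR(z)\\
&\le\iint V_k(a+\psi(z)-\psi(z'))\,dR(z)\,dR(z')\le V_k(a)+\int G_z(2)\,dR(z),
\end{aligned}$$

where

$$G_z(t)=\tfrac12\bigl[V_k(a+t\psi(z))+V_k(a-t\psi(z))\bigr]-V_k(a).$$

The function $G_z$ is nonnegative and convex, and $G_z(0)=0$. Hence

$$\int G_z(2)\,dR\le\int\tau G_z(2)\,d\rho\le\int G_z(2\tau)\,d\rho=V_{k+1}(a)-V_k(a).\qquad\square$$

For the construction, assume (2). For $h\in\Theta$, put

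$$\ell_h(x,y)=\frac{1+y}2\ln(1+h(x))+\frac{1-y}2\ln(1-h(x)).$$

This function is affine in $y$ and equals $\ln p_h$ for $y=\pm1$. Also, $|\ell_h-\ell_g|\le|h-g|/(1-b)$.

Given a finite set $T\subset\Theta$, let $\Delta$ be the simplex of probability vectors on $T$. For $\nu\in\Delta$, define the *geometric mixture* $Q_\nu$ by

$$\ell_\nu=\sum_{h\in T}\nu_h\ell_h,\qquad A(\nu)=\ln\lambda e^{\ell_\nu},\qquad q_\nu=e^{\ell_\nu-A(\nu)},\qquad dQ_\nu=q_\nu\,d\lambda.$$

Let $\partial_h$ denote the derivative at $t=0$ along $(1-t)\nu+t\delta_h$, where $\delta_h$ is the vertex of $\Delta$ corresponding to $h$. Direct calculation gives, for every $Q$,

$$\sum_h\nu_hK(Q,\rho_h)=K(Q,Q_\nu)-A(\nu),\qquad \partial_hA(\nu)=-K(Q_\nu,\rho_h)-A(\nu). \tag{8}$$

Applying both identities at a minimizer of $A$, we recover the formula

$$\inf_Q\max_{h\in T}K(Q,\rho_h)=-\min_\Delta A. \tag{9}$$

If $dQ=q\,d\lambda$, then $K(Q,\rho_f)\ge\lambda(\sqrt q-\sqrt{p_f})^2$. Also, $\|f-g\|^2=\lambda(p_f-p_g)^2\le8\lambda(\sqrt{p_f}-\sqrt{p_g})^2$. Hence, for every $Q$,

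$$\|f-g\|^2\le16\bigl(K(Q,\rho_f)+K(Q,\rho_g)\bigr). \tag{10}$$

The densities $q_\nu$ and $p_f$, $f\in\Theta$, lie between $(1-b)/(1+b)$ and its reciprocal. Thus $\lambda(q_\nu-p_f)^2\le CK(Q_\nu,\rho_f)$, and for $f,g\in\Theta$ we obtain

$$Q_\nu\ln^2(q_\nu/p_f)\le CK(Q_\nu,\rho_f), \tag{11}$$

$$Q_\nu(p_g/p_f)-1=\int\frac{(q_\nu-p_f)(p_g-p_f)}{p_f}\,d\lambda\le C\|f-g\|\sqrt{K(Q_\nu,\rho_f)}. \tag{12}$$

We shall choose $\nu$ by the penalized likelihood criterion of Butucea, Delmas, Dutfoy, and Fischer [16], a version of $Q$-aggregation [17]. They bound the divergence with the true law as its first argument, up to a constant factor in the remainder. We need the opposite order of arguments and the exact exponential tail.

## 5. MAIN RESULTS

**Theorem 1.** *Assume (1) and (2), and let $0<\gamma<1$.*

(a) *For every admissible $I$, there is an estimator such that, for all $\rho\in\mathscr M$ and all $\eta>0$,*

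$$\rho^m\{\|f_{\boldsymbol z}-f_\rho\|\ge\eta\}\le\exp\Bigl(-(1-\gamma)mI(\eta)+\frac{C_0m\varepsilon^2}{\gamma}\Bigr).$$

(b) *Conversely, let $J\colon[0,\infty)\to[0,\infty)$ be nondecreasing. Suppose that some estimator satisfies $\rho^m\{\|f_{\boldsymbol z}-f_\rho\|\ge\eta\}\le e^{-mJ(\eta)}$ for all $\rho\in\mathscr M$ and all $\eta\ge0$. Then the function*

$$\eta\mapsto\Bigl((1-\gamma)J\bigl((\eta-\varepsilon)_+\bigr)-\frac{C_0\varepsilon^2}{\gamma}\Bigr)_+$$

*is admissible.*

**Proof.** (a) Let $T$ be a maximal $\varepsilon$-separated subset of $\Theta$, let $P_m$ be the empirical measure, and put $\beta=\gamma/4$. Define

$$\hat\nu\in\arg\max_{\nu\in\Delta}\bigl\{P_m\ell_\nu-(1-\beta)A(\nu)\bigr\},\qquad \widehat Q=Q_{\hat\nu},\qquad f_{\boldsymbol z}=g_{\widehat Q}.$$

Fix $\rho\in\mathscr M$, write $f=f_\rho$, and choose $h_0\in T$ with $\|f-h_0\|<\varepsilon$. Put

$$\psi_\nu=\ell_\nu-\ell_{h_0},\qquad \Lambda_\nu=\ln\rho e^{\psi_\nu},\qquad v(\nu)=\frac{\beta}{16}\sum_h\nu_h\|h-h_0\|^2,$$

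and let $\Phi(\nu)=P_m\psi_\nu-\Lambda_\nu-v(\nu)$.

We first bound $\Phi(\hat\nu)$ from below. Write $K_0=K(\widehat Q,\rho_{h_0})$. At $\hat\nu$, the derivative $\partial_{h_0}$ of the maximized function is nonpositive. By (8), this means that $P_m\psi_{\hat\nu}\ge(1-\beta)(K_0+A(\hat\nu))$. Also by (8), $-A(\hat\nu)=\sum_h\hat\nu_hK(\widehat Q,\rho_h)$. Together with (10), these relations give

$$\begin{aligned}
P_m\psi_{\hat\nu}-A(\hat\nu)&\ge(1-2\beta)K_0+\beta\sum_h\hat\nu_h\bigl(K(\widehat Q,\rho_h)+K_0\bigr)\\
&\ge(1-2\beta)K_0+v(\hat\nu).
\end{aligned} \tag{13}$$

The function $e^{\psi_\nu}$ is convex in $y$. The measure $\rho_f$ has the same marginal and regression function as $\rho$ and is concentrated on $y=\pm1$. Hence, for every $\nu$,

$$\rho e^{\psi_\nu}\le\rho_fe^{\psi_\nu}=e^{A(\nu)}Q_\nu(p_f/p_{h_0}).$$

By (12),

$$\Lambda_{\hat\nu}\le A(\hat\nu)+C\varepsilon\sqrt{K_0}\le A(\hat\nu)+\beta K_0+C\varepsilon^2/\beta. \tag{14}$$

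Using $\ln t\le t-1$ and (12) once more, we get

$$K(\widehat Q,\rho_f)-K_0=\widehat Q\ln(p_{h_0}/p_f)\le\beta K(\widehat Q,\rho_f)+C\varepsilon^2/\beta. \tag{15}$$

Since $(1-3\beta)(1-\beta)\ge1-\gamma$, inequalities (13)–(15) and admissibility yield

$$\Phi(\hat\nu)\ge(1-\gamma)K(\widehat Q,\rho_f)-C\varepsilon^2/\beta\ge(1-\gamma)I(\|f_{\boldsymbol z}-f\|)-C\varepsilon^2/\beta. \tag{16}$$

Now apply Lemma 2, with $a_\nu=-mv(\nu)$, to an increasing sequence of finite subsets of $\Delta$ with dense union. Both $\psi_\nu$ and $v(\nu)$ are affine in $\nu$, so the maximum on the right-hand side of that lemma is bounded by the maximum over the vertices. Monotone convergence and (6) give

$$\ln\mathbb E\exp\bigl(m\max_\Delta\Phi\bigr)\le\mathbb E\max_{h\in T}\Bigl(2\tau\sum_i\sigma_i(\ell_h-\ell_{h_0})(z_i)-\frac{\beta m}{16}\|h-h_0\|^2\Bigr)\le\frac{CD}\beta.$$

Assertion (a) follows from (16) and Markov's inequality.

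(b) Fix $Q$, and put $K_f=K(Q,\rho_f)$ and $\beta=\gamma/66$. By (2), the numbers $K_f$ are either all infinite or all finite. Only the second case needs proof.

Choose $h_0,h_1,\dots\in\Theta$ successively, so that $h_j$ minimizes $K_f$ to within $\varepsilon^2$ among the points at distance at least $\varepsilon$ from all earlier ones. By compactness, the process stops and produces an $\varepsilon$-separated set $T$. Given $f\in\Theta$, let $h$ be the first chosen point at distance less than $\varepsilon$ from $f$. Then

$$\|f-h\|<\varepsilon,\qquad \max(K_h,K_{h_0})\le K_f+\varepsilon^2,\qquad\|h-h_0\|^2\le32(K_f+\varepsilon^2), \tag{17}$$

where the last inequality follows from (10).

Next we replace $Q$ by a geometric mixture. Let $\nu$ minimize $A(\nu)+\sum_h\nu_hK_h=K(Q,Q_\nu)$ over $\Delta$. By (8), the derivative $\partial_h$ of this function is $K_h-K(Q_\nu,\rho_h)-K(Q,Q_\nu)$. It is nonnegative, so

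$$K(Q_\nu,\rho_h)\le K_h\qquad\text{for all } h\in T.$$

Let the sample have law $Q_\nu^m$, and put

$$R_h=\sum_i\ln(q_\nu/p_h)(z_i),\qquad\xi_h=R_h-mK(Q_\nu,\rho_h).$$

Since $q_\nu\le C$, the variables $\xi_h$ satisfy the hypotheses of Lemma 1. By (11),

$$\mathbb E|\xi_{h_0}|\le C\sqrt{mK_{h_0}}\le\beta mK_{h_0}+C/\beta.$$

Apply Markov's inequality to the sum of $|\xi_{h_0}|$ and the nonnegative maximum in (6). We obtain a Borel set $\Omega$ with $Q_\nu^m(\Omega)\ge1/2$ on which, for all $h\in T$,

$$R_h\le u_h:=mK_h+2\beta mK_{h_0}+\beta m\|h-h_0\|^2+CD/\beta.$$

Put

$$w_h=u_h+\beta m\|h-h_0\|^2+D/\beta+2,\qquad F_h=\{\boldsymbol z:mJ(\|f_{\boldsymbol z}-h\|)>w_h\}.$$

If $F_h$ is nonempty, it is an increasing union of sets $\{\|f_{\boldsymbol z}-h\|\ge\eta_n\}$ with $mJ(\eta_n)>w_h$. Outer probability is continuous from below, so $\rho_h^m(F_h)\le e^{-w_h}$. On $\Omega$ we have $dQ_\nu^m\le e^{u_h}d\rho_h^m$. Therefore, by (5),

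$$\sum_{h\in T}Q_\nu^m(\Omega\cap F_h)\le\sum_{h\in T}e^{u_h-w_h}\le2e^{-2}<\frac12.$$

Thus some sample $\boldsymbol z$ lies in none of the sets $F_h$. Take $g_Q=f_{\boldsymbol z}$ for this sample. For $f\in\Theta$ and $h$ as in (17),

$$J\bigl((\|g_Q-f\|-\varepsilon)_+\bigr)\le J(\|g_Q-h\|)\le\frac{w_h}m\le(1+66\beta)K_f+\frac{C\varepsilon^2}\beta.$$

Multiplying by $1-\gamma$ and using $66\beta=\gamma$ completes the proof. $\square$

For a given $\eta$, we can optimize over $I$ and $\gamma$.

**Theorem 2.** *Under (1) and (2), for every $\eta>0$,*

$$\sqrt{E(\eta)}-C\varepsilon\ \le\ \sqrt{\frac1m\ln\frac1{\mathrm{AC}_m(\eta)}}\ \le\ \sqrt{E(\eta+\varepsilon)}+C\varepsilon. \tag{18}$$

**Proof.** Put $\theta(t)=\sup_{0<\gamma<1}\bigl((1-\gamma)t-C_0\varepsilon^2/\gamma\bigr)_+$. Apply Theorem 1 to the function $t\chi_{[\eta,\infty)}$ and use (3). Part (a) gives $L_m(\eta)\ge\theta(t)$ for $0\le t<E(\eta)$. Part (b) gives $E(\eta+\varepsilon)\ge\theta(t)$ for $0\le t<L_m(\eta)$.

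Let $a=2\sqrt{C_0}\,\varepsilon$. If $\sqrt t>a$, the choice $\gamma=a/(2\sqrt t)$ shows that $\theta(t)\ge t-a\sqrt t\ge(\sqrt t-a)^2$. Hence $\sqrt{\theta(t)}\ge\sqrt t-a$ for all $t\ge0$, and both inequalities follow. $\square$

We now return to the generality of [2].

**Corollary 1.** *Let $\Theta$ be any class as in Sec. 2; condition (2) is not assumed.*

(a) *For each $\gamma\in(0,1)$, there is an estimator such that, for all $\rho\in\mathscr M$ and $\eta>0$,*

$$\rho^m\{\|f_{\boldsymbol z}-f_\rho\|\ge\eta\}\le\bigl(e\,\varphi(c_\gamma\eta)\bigr)^{C_\gamma}\exp\Bigl(-(1-\gamma)\frac{m\eta^2}2\Bigr),$$

*where $c_\gamma>0$ and $C_\gamma\ge1$ depend only on $\gamma$.*

(b) *For each $\eta>0$,*

$$E(\eta)\le\liminf_{m\to\infty}L_m(\eta)\le\limsup_{m\to\infty}L_m(\eta)\le E(\eta+0).$$

A probability does not exceed its $C_\gamma$-th root, so (a) implies (4), with another absolute constant in place of $16$. Assertion (b) is a limit statement of the type studied in [10].

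**Proof.** (a) We first show that $\eta^2/2$ is admissible for every class. We may assume that $dQ=q\,d\lambda$. For fixed $x$, let $w$, $u$, and $k$ be the averages over $y=\pm1$ of $q$, $yq$, and $q\ln(q/p_f)-q+p_f$, respectively. Then $K(Q,\rho_f)=\mu k$.

We use the inequality $t\ln t-t+1\ge3(t-1)^2/(2t+4)$, $t\ge0$, from the usual proof of Pinsker's inequality [18, Lemma 2.5]. With the Cauchy–Schwarz inequality, it gives

$$k\ge\frac{3(u-f)^2}{2(w+2)}.$$

If $w>1$, let $\tilde k$ be the value of $k$ with $q/w$ in place of $q$. Then $k=w\tilde k+w\ln w-w+1\ge\tilde k$. Hence the function $g_Q=u/\max(1,w)$ satisfies $k\ge(g_Q-f)^2/2$ in both cases, which proves admissibility.

For $0<b<1$, multiplying the responses by $b$ turns $\Theta$ into the class $b\Theta$. This class satisfies (2), and $\varphi$ still majorizes its local packing numbers. Apply Theorem 1(a) with $b=1-\gamma/4$ and with $\gamma/4$ in place of $\gamma$. Divide the resulting estimator by $b$ and truncate it to $Y$. Its error probability is at most

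$$\exp\bigl(C'_\gamma m\varepsilon^2-(1-3\gamma/4)m\eta^2/2\bigr).$$

Choose $\varepsilon$ at most twice the infimum of the solutions of (1). For every $r>0$, the number $(r^2+(1+\ln\varphi(r))/m)^{1/2}$ is a solution, so $m\varepsilon^2\le4(mr^2+1+\ln\varphi(r))$. It remains to take $r=c_\gamma\eta$ with $32C'_\gamma c_\gamma^2=\gamma$.

(b) Let $\eta'>\eta$ and $t>E(\eta')$. Choose $S$ and $Q$ in the definition of $E(\eta')$ with $\sup_SK(Q,\rho_f)<t$. A finite $(\eta'-\eta)$-net $T\subset S$ lies in no open ball of radius $\eta$. Thus, for any estimator, the events $\{\|f_{\boldsymbol z}-h\|\ge\eta\}$, $h\in T$, cover $Z^m$.

For large $m$, the law of large numbers gives a set of $Q^m$-measure at least $1/2$ on which $dQ^m/d\rho_h^m\le e^{mt}$ for all $h\in T$. Hence $\mathrm{AC}_m(\eta)\ge e^{-mt}/(2\#T)$, which proves the last inequality.

Now let $t>\liminf L_m(\eta)$ and $b_n\uparrow1$. Apply Theorem 2 to $b_n\Theta$ with accuracy $b_n\eta$, letting $m\to\infty$ and $\varepsilon\to0$. We obtain measures $Q_n$ and sets $S_n\subset\Theta$, lying in no open ball of radius $\eta$, such that $K(Q_n,\rho_{b_nf})\le t$ for $f\in S_n$. In particular, $K(Q_n,\lambda)\le t+\ln2$.

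In the weak topology, $K$ is jointly lower semicontinuous and the sublevel sets of $K(\cdot,\lambda)$ are compact [19, Lemma 1.4.3]. Along a subsequence, $Q_n\to Q$ weakly, and the closures of $S_n$ converge in the Hausdorff metric to a compact set $S\subset\Theta$. Then $K(Q,\rho_f)\le t$ on $S$. An open ball containing $S$ would contain some $S_n$, so its radius cannot be $\eta$. Therefore $E(\eta)\le t$. $\square$

For star-shaped classes, and in particular for convex ones, Theorem 2 gives the best accuracy at every confidence level up to an additive term. Let $\operatorname{rad}S=\inf_g\sup_{f\in S}\|g-f\|$, with $\operatorname{rad}\varnothing=0$, and put

$$\eta_m(\delta)=\inf\{\eta>0:\mathrm{AC}_m(\eta)\le\delta\},\qquad\omega(s)=\sup_Q\operatorname{rad}\{f\in\Theta:K(Q,\rho_f)\le s^2\}.$$

**Corollary 2.** *Assume (1) and (2), and let $\Theta$ be star-shaped. Then, for all $\delta\in(0,1)$,*

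$$\Bigl|\eta_m(\delta)-\omega\Bigl(\sqrt{\ln(1/\delta)/m}\Bigr)\Bigr|\le C\varepsilon.$$

**Proof.** Admissibility of $\eta^2/2$ gives $\omega(s)\le\sqrt2\,s$. Let $f_*$ be a star center and let $0\le t\le1$. Replace $f$ by $tf+(1-t)f_*$ and $Q$ by $tQ+(1-t)\rho_{f_*}$. Radii are multiplied by $t$, and, by joint convexity, divergences are multiplied by at most $t$. Hence $\omega(s)\ge(s/s')^2\omega(s')$ for $s<s'$, and so

$$0\le\omega(s')-\omega(s)\le3(s'-s).$$

By definition, $\eta>\omega(s)$ implies $E(\eta)\ge s^2$, and $\eta<\omega(s)$ implies $E(\eta)\le s^2$. Take $s^2=\ln(1/\delta)/m$, and let $C$ be the constant in (18). Then

$$\omega\bigl((s-2C\varepsilon)_+\bigr)-\varepsilon\le\eta_m(\delta)\le\omega(s+C\varepsilon),$$

and the Lipschitz bound completes the proof. $\square$

## 6. EXAMPLES

For a class contained in an $n$-dimensional space, a volume comparison gives $\overline P\le41^n$. Under (2), Theorem 2 therefore holds with $\varepsilon$ of order $\sqrt{n/m}$, with no logarithmic factor. In the examples below, $\mu$ is Lebesgue measure on $[0,1]$, and numbers are identified with constant functions.

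**Example 1.** Let $\Theta$ consist of the $1$-Lipschitz functions with values in $[a,b]$, where $0\le a<b<1$. Here $\varepsilon$ can be taken of order $m^{-1/3}$. We claim that

$$E(\eta)=(1+o(1))\frac{\eta^2}{2(1-a^2)},\qquad\eta\to0.$$

The choice $S=\{a,a+2\eta\}$, $Q=\rho_{a+\eta}$ gives the upper bound. By (10), any set $S$ that does better has diameter $O(\eta)$, and hence diameter $o(1)$ in the uniform norm on $[0,1]$. Choose a finite $T\subset S$ with $\operatorname{rad}T\ge(1-\eta)\eta$.

Let $\bar h(x)$ and $V(x)$ be the mean and variance of $h(x)$ under $\nu\in\Delta$. By the minimax theorem, $\nu$ can be chosen so that $\mu V=(\operatorname{rad}T)^2$. Taylor's formula gives

$$-A(\nu)\ge1-\lambda e^{\ell_\nu}=(1+o(1))\int\frac{V}{2(1-\bar h^2)}\,d\mu.$$

Since $\bar h\ge a$, the claim follows from (9). By Theorem 2,

$$\ln\mathrm{AC}_m(\eta)=-(1+o(1))\frac{m\eta^2}{2(1-a^2)}\qquad\text{whenever }\eta\to0\text{ and }m^{1/3}\eta\to\infty.$$

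**Example 2.** Let $\Theta=\{ar_1,\dots,ar_N\}$, where the $r_j$ are the Rademacher functions and $0<a\le1/2$. Any $k$ of these functions form a set of radius $a_k=a\sqrt{1-1/k}$. Under $\lambda$, the signs $yr_j(x)$ are independent. By (9), symmetry, and the convexity of $A$,

$$E(a_k)=-k\ln\frac{(1+a)^{1/k}+(1-a)^{1/k}}2,\qquad2\le k\le N.$$

For $k>2$, every pair lies in an open ball of radius $a_k$, so two-point bounds cannot give this exponent.

*The order of the remainder in the left inequality of (18) cannot be improved.* Fix $k$ and $0<\varepsilon<a$. Let $N=\lfloor e^{m\varepsilon^2-1}\rfloor$, so that (1) holds with $\varphi\equiv N$. The likelihood of $ar_j$ increases with $\Sigma_j=\sum_iy_ir_j(x_i)$.

An open ball of radius $a_k$ contains at most $k-1$ points of $\Theta$. The error probability averaged over $\Theta$ is therefore at least that of the rule retaining the $k-1$ largest sums. Hence

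$$\mathrm{AC}_m(a_k)\ge\rho_{ar_1}^m\{\Sigma_1\le m\varepsilon,\ \Sigma_j>m\varepsilon\text{ for at least }k-1\text{ indices }j\ge2\}.$$

The sums are independent, and $K(\rho_\varepsilon,\rho_0)\le\ln(1+\varepsilon^2)<\varepsilon^2$. By Cramér's theorem, the second condition holds with probability tending to one. The same theorem and convexity give

$$\limsup_{m\to\infty}L_m(a_k)\le K(\rho_\varepsilon,\rho_a)\le\Bigl(1-\frac\varepsilon a\Bigr)\kappa,\qquad\kappa:=K(\rho_0,\rho_a)=-\tfrac12\ln(1-a^2)\ge\frac{a^2}2.$$

The expression for $E(a_k)$ tends to $\kappa$ as $k\to\infty$. Taking first $k$ and then $m$ large, we get

$$\sqrt{L_m(a_k)}\le\sqrt{E(a_k)}-\varepsilon/3,$$

however small the ratio $\varepsilon/a$ is.

*The shift of the argument in the right inequality of (18) cannot be omitted.* Fix $m$, and take $\varepsilon=m^{-1/2}$ and $a=\varepsilon/2$. The diameter of $\Theta$ is less than $\varepsilon$, so (1) holds with $\varphi(\varepsilon)=1$ for every $N$. Consider the estimator that discards the function with index $\lceil Nx_1\rceil$ and averages the rest. It shows that $\mathrm{AC}_m(a_N)\le1/N$. Thus $L_m(a_N)\to\infty$ as $N\to\infty$, while $E(a_N)\le\kappa$.

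**Example 3.** *Condition (2) cannot be removed from Theorem 2.* Divide $[0,1]$ into $n$ equal intervals. Let $\Theta$ consist of $0$ and the functions $1-2\chi_U$, where $U$ is a union of at most $2n/m$ intervals. The nonzero functions are within $4/\sqrt m$ of each other, so (1) holds with $\varepsilon=5/\sqrt m$ and $\varphi(\varepsilon)=2$.

For $m>64$, a subset lying in no open ball of radius $1/2$ must contain $0$ and some $f\ne0$. If $K(Q,\rho_f)<\infty$, then $Q$ is concentrated on the graph of $f$, which has $\rho_0$-measure $1/2$. Hence $E(1/2)\ge\ln2$.

Now include each interval in $U$ independently with probability $1/m$. As $n\to\infty$, with probability tending to one, $1-2\chi_U$ belongs to $\Theta$ and the points $x_i$ fall in distinct intervals. The law of the sample therefore tends in total variation to $\rho_{1-2/m}^m$.

Let $m$ be large and put $k=\lfloor m/(2\ln m)\rfloor$. There are at least $2^k$ response sequences with exactly $k$ minus signs. Each has probability at least $2^{-m}$ under both $\rho_0^m$ and $\rho_{1-2/m}^m$. An estimate with error less than $1/2$ decides whether $f_\rho=0$, so $\mathrm{AC}_m(1/2)\ge2^{k-m-2}$ for large $n$. Consequently,

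$$L_m(1/2)\le\ln2-\frac1{3\ln m}.$$

The gap between $\sqrt{E(1/2)}$ and $\sqrt{L_m(1/2)}$ is thus at least of order $1/\ln m$, whereas $\varepsilon=5/\sqrt m$.
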